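\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\GG}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bW}{\mathbf W}
\newcommand{\g}{\gamma}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\wg}{w_\gamma}
\newcommand{\est}{\hat\beta_n}
\newcommand{\beg}{\beta^\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
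\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Consistency Thresholds for Elastic-Net Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast the regularization parameter $\la_n$ of the elastic net may
tend to zero if the estimated coefficients are to converge almost surely. The
setting is the one of De Mol, De Vito and Rosasco \cite{ddr}: random design,
vector-valued outputs, and an infinite dictionary whose features may be
linearly dependent. The known conditions keep $\la_n$ above $n^{-1/2}$. With no
further assumption on the dictionary, the noise or the target, we prove that
for the usual unit weights the critical order is $n^{-3/4}$, up to logarithmic
factors, and that some logarithmic factor is necessary. More generally, we find
the critical order, up to logarithms, for every family of weights. We obtain
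conditions that are exactly necessary and sufficient in two cases: Gaussian
noise with constant or slowly growing power weights, and weights that are not
bounded away from zero. The latter is the only case in which the critical order
is $n^{-1/2}$.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of an input-output pair
$(X,Y)$, and suppose that the regression function $f^*$ can be expanded as
$f_\be=\sum_\g\be_\g\varphi_\g$ on a dictionary $(\varphi_\g)_{\g\ge1}$. To
learn which features matter, one has to estimate the coefficients $\be$, and
not just the function $f^*$. When the dictionary is infinite and its features
are correlated, this problem is ill-posed. The elastic net of Zou and Hastie
\cite{zh} stabilizes it by combining the $\ell_1$-penalty of the Lasso with a
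quadratic penalty. We use the weighted form introduced in \cite{ddr}.

\begin{defi}
Fix $\eps>0$ and positive weights $(\wg)_{\g\ge1}$. For $\be\in\ell_2$ put
\[
\|\be\|_{1,w}=\sum_\g\wg|\be_\g|,\qquad
p(\be)=\|\be\|_{1,w}+\eps\|\be\|_2^2 .
\]
The \emph{elastic-net estimator} with parameter $\la_n>0$ is
\[
\est=\argmin_{\be\in\ell_2}\Big(\frac1n\sum_{i=1}^n|Y_i-f_\be(X_i)|^2
+\la_n\,p(\be)\Big).
\]
The \emph{elastic-net representation} $\beg$ of $f^*$ is the minimizer of $p$
among the vectors $\be$ such that $f_\be(X)=f^*(X)$ almost surely.
\end{defi}

The main theorem of De Mol, De Vito and Rosasco \cite[Theorem~2]{ddr} states
that, under the assumptions recalled in Section~\ref{sec:setting},
\begin{equation}\label{cons}
\lim_{n\to\infty}\|\est-\beg\|_2=0\qquad\text{with probability one}
\end{equation}
if $\la_n\to0$ and $n\la_n^2-2\log n\to\infty$. It requires no restricted
eigenvalue condition, no source condition and no rate of spectral decay. We ask
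which sequences $\la_n$ work in the same generality.

\begin{defi}
Given $\eps$ and the weights, a positive sequence $\la_n\to0$ is
\emph{admissible} if \eqref{cons} holds for every dictionary and every
distribution satisfying Assumptions~\ref{a1}--\ref{a3} below. It is
\emph{admissible for Gaussian noise} if \eqref{cons} holds whenever, in
addition, the noise is Gaussian conditionally on $X$.
\end{defi}

The closest later result is due to Combettes, Salzo and Villa
\cite[Theorem~2.4]{csv}. For bounded real outputs and a larger class of
penalties, they prove convergence of the coefficients in probability if
$\sqrt n\la_n\to\infty$, and almost surely if $\sqrt n\la_n/\log n\to\infty$.
For the pure $\ell_1$-penalty, consistency and rates are studied in \cite{abhr}
for injective operators, the rates being based on a source condition and a
bound on the effective dimension. It is also known that correlations in the
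design allow small parameters in prediction bounds for the Lasso
\cite{gl,dhl}. We know of no earlier result showing that a sequence
$\la_n=o(n^{-1/2})$ is admissible.

An elementary example suggests what to expect. Take unit weights, $f^*=0$ and
standard Gaussian noise, and let $\tau=n\la_n/2$ be large. If a feature is the
indicator of a set containing about $\tau^2$ inputs, the noise activates it
with constant probability, and its coefficient is then of order $1/\tau$. There
is room for $n/\tau^2$ such features with disjoint supports, which gives
\[
\|\est\|_1\approx n/\tau^3,\qquad \|\est\|_2^2\approx n/\tau^4 .
\]
The second relation points to the threshold $\la_n\approx n^{-3/4}$. The first
one shows the difficulty. Below $n^{-2/3}$ the penalty of the estimator may
diverge, so one cannot follow the usual route of proving that
$p(\est)\to p(\beg)$. We show instead that no correlation between the features
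can gather the many small spurious coefficients into a few large ones.

We now summarize the results. Let $w_0=\inf_\g\wg$ and, if $w_0>0$, define
\begin{equation}\label{rho}
\rho_n^2=\sup_{J}\ \min\Big\{\sum_{\g\in J}\frac1{\wg},\
\frac{n}{\sum_{\g\in J}\wg^2}\Big\},
\end{equation}
where $J$ runs over the nonempty finite sets of indices. Our main result,
Theorem~\ref{main}, states that for positive sequences $\la_n\to0$
\[
\frac{n\la_n}{\rho_n\log^4n}\to\infty
\quad\Longrightarrow\quad (\la_n)\text{ is admissible}
\quad\Longrightarrow\quad \liminf_{n\to\infty}\frac{n\la_n}{\rho_n}>0 .
\]
For unit weights $\rho_n\asymp n^{1/4}$. In this case we prove more precisely
that $\la_n\gg n^{-3/4}(\log n)^{3/2}$ is sufficient and that
$\la_n\gtrsim n^{-3/4}(\log n)^{1/4}$ is necessary, whereas for Gaussian noise
the exact condition is $\la_n\gtrsim n^{-3/4}$. If $w_0=0$, the exact condition
is $\la_n\gtrsim n^{-1/2}$. For $\la_n=n^{-r}$ with $r>0$, the results of
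\cite{ddr,csv} cover $r<1/2$; the full admissible ranges are as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l|l}
\text{weights}&\text{noise as in \cite{ddr}}&\text{Gaussian noise}\\ \hline
w_0=0& r\le\frac12& r\le\frac12\\
\wg=1& r<\frac34& r\le\frac34\\
\wg\asymp\g^a& r<\frac{3+3a}{4+2a}\quad(0\le a<1)&
r\le\frac{3+2a}{4}\quad(0\le a<\frac12)
\end{array}
\]
The two columns differ because skewed noise can bias the residuals of many
pairs of features in the same direction. A single further feature can then pick
up the accumulated bias.

Several tools are borrowed. Gaussian concentration was applied to convex
penalized least squares, through its Lipschitz dependence on the data, in
\cite{bt}. The random rounding in Lemma~\ref{good} is Maurey's argument
\cite{pisier}, and the splitting of the penalty in Proposition~\ref{reduction}
is an elementary case of the Brezis--Lieb lemma \cite{bl}. To pass from
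Gaussian to general noise we adapt the method of Bonis \cite{bonis}, based on
exchangeable pairs and Hermite expansions. Related Wasserstein bounds are in
\cite{zhai,fsww,ruan}; in particular \cite{fsww} also combines this expansion
with Bessel's inequality. We prove the version we need, and use it only as a
tool.

Section~\ref{sec:setting} contains the assumptions. In Section~\ref{sec:min} we
study the minimization problem and reduce \eqref{cons} to a question about pure
noise. Section~\ref{sec:prob} gives the probabilistic estimates. In
Section~\ref{sec:cons} we construct the counterexamples and prove the
consistency theorems.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mathematical setting}\label{sec:setting}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Assumptions and notation}
The input space $\X$ is a separable metric space, and the output space $\Y$ is
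a real separable Hilbert space with norm $|\cdot|$. The three assumptions are
those of \cite{ddr}.

\begin{assumption}\label{a1}
The features $\varphi_\g:\X\to\Y$ are measurable, and
$\sum_\g|\varphi_\g(x)|^2\le\kappa$ for some finite $\kappa$ and all $x\in\X$.
\end{assumption}

\begin{assumption}\label{a2}
We have $Y=f^*(X)+W$, where $f^*=f_{\be^*}$ for some $\be^*$ with
$p(\be^*)<\infty$. For some $\sigma,L>0$ the noise satisfies
\[
\E[W\mid X]=0,\qquad
\E\big[e^{|W|/L}-|W|/L-1\,\big|\,X\big]\le\frac{\sigma^2}{2L^2}.
\]
\end{assumption}

\begin{assumption}\label{a3}
The pairs $(X_i,Y_i)$, $i\ge1$, are independent copies of $(X,Y)$.
\end{assumption}

The noise condition implies that $\E[|W|^2\mid X]\le\sigma^2$ and that
$\E[e^{|W|/L}\mid X]$ is bounded. Conversely, a conditionally centered noise
with the latter property satisfies it for some $\sigma$. Let $\Phi_P$ be the
operator sending $\be\in\ell_2$ to the square-integrable random variable
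$f_\be(X)$. Then $\beg$ is the unique minimizer of $p$ on $\be^*+\ker\Phi_P$
\cite[Proposition~5]{ddr}. The letters $C$ and $c$ denote positive constants
independent of $n$, whose values may change from line to line.

\subsection{The sampling operator and the noise}
We equip $\Y^n$ with the norm $\|y\|^2=\sum_i|y_i|^2$ and write
\[
A\be=(f_\be(X_i))_{i\le n},\qquad a_\g=(\varphi_\g(X_i))_{i\le n},\qquad
\bY=(Y_i)_{i\le n},\qquad \bW=(W_i)_{i\le n}.
\]
By Assumption~\ref{a1},
\begin{equation}\label{trace}
\sum_\g\|a_\g\|^2\le\kappa n .
\end{equation}
We also need the truncated noise $\bW^\flat=(W_i^\flat)_{i\le n}$, where
\[
W_i^\flat=W_i1_{\{|W_i|\le4L\log n\}}
-\E\big[W_i1_{\{|W_i|\le4L\log n\}}\mid X_i\big].
\]
Given the inputs, these vectors are independent, centered and bounded by
$8L\log n$, and the covariance operator of $\bW^\flat$ is at most
$\sigma^2\Id$.

\begin{lemma}\label{lln}
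With probability one the following statements hold.
\begin{itemize}
\item[(i)] $n^{-1}A^*A\to\Phi_P^*\Phi_P$ in operator norm. For all $n$,
$\ker\Phi_P\subset\ker A$ and $\bY=A\beg+\bW$.
\item[(ii)] $n^{-1}\sum_{\g>k_n}\|a_\g\|^2\to0$ whenever $k_n\to\infty$.
\item[(iii)] For all large $n$, $\|\bY\|\le n$, $\|\bW\|\le n$ and
$\|\bW-\bW^\flat\|\le1/n$.
\end{itemize}
\end{lemma}

\begin{proof}
The convergence in (i) is the strong law of large numbers in the space of
Hilbert--Schmidt operators. The inclusion holds almost surely for a countable
dense subset of $\ker\Phi_P$, hence for the whole kernel, and it gives
$A\be^*=A\beg$. For fixed $k$, the average $n^{-1}\sum_{\g>k}\|a_\g\|^2$ tends
to $\sum_{\g>k}\E|\varphi_\g(X)|^2$. This is the tail of a convergent series,
so (ii) follows by monotonicity in $k$. The strong law also gives
$\|\bY\|+\|\bW\|=O(\sqrt n)$. Finally, $\Pb[|W|>4L\log n\mid X]\le Cn^{-4}$. By
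the Borel--Cantelli lemma no coordinate is truncated when $n$ is large, and by
the Cauchy--Schwarz inequality each centering term has norm at most $Cn^{-2}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The elastic-net functional as a function of the data}\label{sec:min}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

From now on $\tau=\tau_n=n\la_n/2$. For $y\in\Y^n$ let
\[
F_y(\be)=\tfrac12\|y-A\be\|^2+\tau p(\be).
\]
We denote its minimizer by $B(y)$, its minimum by $H(y)$, and the residual by
$r(y)=y-AB(y)$. Thus $\est=B(\bY)$. By \cite[Theorem~1]{ddr}, the minimizer
exists, is unique, and satisfies
\begin{equation}\label{kkt}
A^*r(y)=\tau\big(s+2\eps B(y)\big),\qquad |s_\g|\le\wg,\qquad
s_\g B_\g(y)=\wg|B_\g(y)|
\end{equation}
for some $s\in\ell_2$. In particular,
\begin{equation}\label{active}
B_\g(y)\ne0\quad\Longrightarrow\quad|\scal{r(y)}{a_\g}|\ge\tau\wg .
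\end{equation}
Moreover, by strong convexity,
\begin{equation}\label{strong}
F_y(\be)\ge H(y)+\tau\eps\|\be-B(y)\|_2^2 .
\end{equation}

\subsection{Shifts of the data}
The important point of the next lemma is (iii). A shift of the data by $Ab$
changes the residual by an amount controlled by the penalty of $b$, however
large $\|Ab\|$ may be.

\begin{lemma}\label{det}
Let $y,y'\in\Y^n$ and $p(b)<\infty$.
\begin{itemize}
\item[(i)] The map $r$ is odd and $1$-Lipschitz, and $B$ is
$(8\tau\eps)^{-1/2}$-Lipschitz.
\item[(ii)] $H$ is even, convex and differentiable with gradient $r$, and
\[
H(y')\le H(y)+\scal{r(y)}{y'-y}+\tfrac12\|y'-y\|^2 .
\]
\item[(iii)] If $h=B(y+Ab)-B(y)-b$, then $r(y+Ab)-r(y)=-Ah$ and
\[
\|Ah\|^2+\tau\eps\|h\|_2^2\le2\tau p(b).
\]
\item[(iv)] If each $z_\g$ lies between $0$ and $\be_\g$, then
$F_y(\be)\ge H(y-Az)+\tau p(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
The symmetries follow from $F_{-y}(-\be)=F_y(\be)$. Let $r,s$ and $r',s'$
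correspond to $y$ and $y'$ in \eqref{kkt}, and put $d=B(y')-B(y)$. Then
$\scal{s'-s}{d}\ge0$, so $\scal{r'-r}{Ad}\ge2\tau\eps\|d\|_2^2$. Since
$y'-y=(r'-r)+Ad$, the number $\|y'-y\|^2$ is at least $\|r'-r\|^2$, and also at
least $4\scal{r'-r}{Ad}$. This proves (i).

The function $H$ is a partial minimum of a jointly convex function, so it is
convex. The inequality in (ii) says that $H(y')\le F_{y'}(B(y))$. Using it also
with $y$ and $y'$ exchanged, together with (i), we get $\nabla H=r$.

For (iii) take $y'=y+Ab$, so that $d=h+b$ and $r'-r=-Ah$. By \eqref{kkt},
\[
-\tau^{-1}\|Ah\|^2=\scal{s'-s}{d-b}+2\eps\scal{h+b}{h}
\ge-2\|b\|_{1,w}+\eps\|h\|_2^2-\eps\|b\|_2^2 .
\]
In (iv) we have $p(\be)\ge p(\be-z)+p(z)$, and therefore
$F_y(\be)\ge F_{y-Az}(\be-z)+\tau p(z)$.
\end{proof}

\subsection{Reduction to pure noise}
Let $u_n=B(\bW)$ be the estimator computed from the noise alone. The following
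criterion does not require $p(\est)$ to be bounded.

\begin{prop}\label{reduction}
Let $\la_n\to0$ and fix a sample sequence for which Lemma~\ref{lln}(i) holds.
Suppose that
\begin{itemize}
\item[(a)] $\|u_n\|_2\to0$;
\item[(b)] every weak cluster point of $(\est)$ has finite penalty.
\end{itemize}
Then $\|\est-\beg\|_2\to0$.
\end{prop}

\begin{proof}
Put $h_n=\est-u_n-\beg$. By Lemma~\ref{det}(iii), $(h_n)$ is bounded and
$n^{-1}\|Ah_n\|^2\le\la_np(\beg)$. Hence $\Phi_Ph_n\to0$. It suffices to prove
that every weakly convergent subsequence of $(h_n)$ tends to zero in norm.
Along such a subsequence $\est$ converges weakly to some
$b\in\beg+\ker\Phi_P$. We have $p(\beg)\le p(b)<\infty$ and $\bY=Ab+\bW$. Now
add the inequalities
\[
F_{\bY}(\est)+\tau\eps\|h_n\|_2^2\le F_{\bY}(u_n+\beg),\qquad
F_{\bW}(u_n)\le F_{\bW}(\est-b).
\]
The squared residuals cancel, and we are left with
\[
\eps\|h_n\|_2^2\le\big[p(u_n+\beg)-p(u_n)\big]-\big[p(\est)-p(\est-b)\big].
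\]
If $x_n\to0$ weakly and $p(x_n)$, $p(v)$ are finite, then
$p(x_n+v)-p(x_n)\to p(v)$. For the quadratic part this is clear, and for the
other part it follows by dominated convergence, the $\g$-th term being bounded
by $\wg|v_\g|$. So the right-hand side above tends to $p(\beg)-p(b)\le0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Probabilistic estimates}\label{sec:prob}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section the inputs are fixed, and probabilities are conditional on
them.

\subsection{Gaussian noise}
Let $G$ be a centered Gaussian vector in $\Y^n$ with covariance at most
$\sigma^2\Id$. The Gaussian concentration inequality \cite{ledoux} states that,
for every $K$-Lipschitz function $\psi$ and every $x>0$,
\begin{equation}\label{conc}
\Pb[\psi(G)\ge\E\psi(G)+x]\le\exp\big(-x^2/(2\sigma^2K^2)\big).
\end{equation}

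\begin{lemma}\label{barrier}
If $p(b)<\infty$ and $x>0$, then
\[
\Pb\big[H(G)-H(G-Ab)\ge x\tau p(b)\big]\le
\exp\big(-x^2\tau p(b)/(4\sigma^2)\big).
\]
\end{lemma}

\begin{proof}
Let $\psi(y)=H(y)-H(y-Ab)$. Since $H$ is even and $G$ is symmetric,
$\E H(G-Ab)=\E H(G+Ab)$. By convexity this common value is at least $\E H(G)$,
so $\E\psi(G)\le0$. By Lemma~\ref{det}(ii) and (iii),
$\|\nabla\psi\|^2\le2\tau p(b)$. Now apply \eqref{conc}.
\end{proof}

This gives a bound on each coefficient which does not involve the other
features.

\begin{prop}\label{coord}
If $a_\g=0$ then $B_\g(G)=0$. Otherwise
\[
\E B_\g(G)^2\le\frac{256\,\sigma^4}{\tau^2\wg^2}
\exp\Big(-\frac{\tau^2\wg^2}{4\sigma^2\|a_\g\|^2}\Big).
\]
\end{prop}

\begin{proof}
The first claim follows from \eqref{active}. Let $t>0$ and let $e_\g$ be the
$\g$-th unit vector. If $|B_\g(G)|\ge t$, then Lemma~\ref{det}(iv) gives
$H(G)\ge H(G-Ab)+\tau p(b)$ for one of the two vectors $b=\pm te_\g$. By
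Lemma~\ref{barrier},
\[
\Pb[|B_\g(G)|\ge t]\le2\exp\big(-\tau\wg t/(4\sigma^2)\big).
\]
The function $y\mapsto\scal{r(y)}{a_\g}$ is odd and $\|a_\g\|$-Lipschitz. By
\eqref{active} and \eqref{conc}, the same probability is also at most
$2\exp(-\tau^2\wg^2/(2\sigma^2\|a_\g\|^2))$. We take the geometric mean of the
two bounds and integrate against $2t\,dt$.
\end{proof}

We also need to control approximate minimizers. Assume that $w_0>0$ and set
\[
t_\g=\frac{832\,\sigma^2\log n}{\tau\wg},\qquad
I=\{\g:\|a_\g\|\ge1/n\},\qquad
J=\{\g\in I:t_\g\|a_\g\|^2>\tau\wg/2\}.
\]
Whenever we use these objects we assume that
\begin{equation}\label{large}
n\ge\max\{\kappa,8\},\qquad\tau w_0>1,\qquad
\eps t_\g\le\wg\ \text{ for all }\g .
\end{equation}
This holds for large $n$ if $\tau/\log n\to\infty$. By \eqref{trace},
\begin{equation}\label{sizeJ}
|I|\le\kappa n^3\le n^4,\qquad\sum_{\g\in J}\wg^2\le\frac{Cn\log n}{\tau^2}.
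\end{equation}
We regard $\R^I$ as a subspace of $\ell_2$, and write $v_I$ for the projection
of $v$ on it. For $\be,\xi\in\R^I$ define
\begin{align*}
Q(\be)&=\sum_{\g\in J}\wg(|\be_\g|-t_\g)_++\sum_{\g\in I\setminus J}\wg|\be_\g|,\\
\LL_\xi(\be)&=\tfrac12\|A\be\|^2-\scal{\xi}{\be}+\tau p(\be).
\end{align*}
If $\xi=(A^*y)_I$, then $\LL_\xi=F_y-\frac12\|y\|^2$ on $\R^I$. Finally, let
\[
\GG=\Big\{\xi\in\R^I:\ \LL_\xi(\be)\ge\min\LL_\xi+\frac\tau4Q(\be)
\text{ for all }\be\in\R^I\Big\}.
\]
This set is closed and contains $0$.

\begin{lemma}\label{good}
We have $\Pb[(A^*G)_I\notin\GG]\le n^{-8}$.
\end{lemma}

\begin{proof}
In this proof $F$ and $H$ refer to the dictionary restricted to $I$, to which
Lemmas~\ref{det} and \ref{barrier} apply as well. Consider the event
\begin{equation}\label{lattice}
H(G-Ab)\ge H(G)-\frac\tau4p(b)\qquad
\text{for all }b\in\prod_{\g\in I}t_\g\mathbb Z .
\end{equation}
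Since $832=64\cdot13$, Lemma~\ref{barrier} bounds the probability of its
complement by
\[
\sum_{b\ne0}e^{-\tau\|b\|_{1,w}/(64\sigma^2)}
=\Big(1+2\sum_{m\ge1}n^{-13m}\Big)^{|I|}-1\le e^{4n^{-9}}-1\le n^{-8}.
\]

Assume \eqref{lattice} and fix $\be\in\R^I$. Define $z$ by rounding $\be_\g$
toward zero to a multiple of $t_\g$ if $\g\in J$, and by $z_\g=\be_\g$
otherwise. Then $p(z)\ge Q(\be)$. Next round the coordinates of $z$
independently to neighboring multiples of $t_\g$, so as to get a random lattice
vector $b$ with mean $z$. The coordinates in $J$ do not move. The others
satisfy $\E_b|b_\g|=|z_\g|$ and $\operatorname{Var}b_\g\le t_\g|z_\g|$. Thus
$\E_bp(b)\le2p(z)$ by \eqref{large}. By Lemma~\ref{det}(ii) and the definition
of $J$,
\[
\E_bH(G-Ab)\le H(G-Az)+\frac12\sum_{\g\in I\setminus J}t_\g|z_\g|\|a_\g\|^2
\le H(G-Az)+\frac\tau4p(z).
\]
Averaging \eqref{lattice} over $b$, we obtain
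$H(G-Az)\ge H(G)-\frac34\tau p(z)$. Lemma~\ref{det}(iv) now gives
$F_G(\be)\ge H(G)+\frac14\tau Q(\be)$.
\end{proof}

\subsection{Comparison with a Gaussian vector}
For general noise we will show that $(A^*\bW)_I$ is close to $\GG$ in the
$\ell_\infty$-norm. We recall two facts about a standard Gaussian vector $Z$ in
$\R^d$ and its Hermite tensors $\mathsf H_j(Z)$; see \cite{janson}. First,
\[
\mathcal E(\delta):=e^{\scal\delta Z-\|\delta\|_2^2/2}
=\sum_{j\ge0}\frac{1}{j!}\scal{\delta^{\otimes j}}{\mathsf H_j(Z)} .
\]
Second, by hypercontractivity, for $q\ge2$ and every symmetric $j$-tensor $T$,
\begin{equation}\label{hyper}
\|\scal{T}{\mathsf H_j(Z)}\|_{L^q}\le q^{j/2}\sqrt{j!}\,\|T\|_{\rm HS}.
\end{equation}

\begin{lemma}\label{compare}
Let $U_1,\dots,U_n$, $n\ge2$, be independent centered vectors in $\R^d$ with
$\|U_i\|_2\le M$. Let $\xi=\sum_iU_i$, and let $\xi^g$ be a centered Gaussian
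vector with the same covariance $\Sigma$. If $\psi:\R^d\to[0,\infty)$ is
bounded and $1$-Lipschitz for the $\ell_\infty$-norm, and
$q\ge\max\{2,\log d\}$, then
\[
\|\psi(\xi)\|_{L^q}\le\|\psi(\xi^g)\|_{L^q}+CMq\log^2n ,
\]
where $C$ is a numerical constant.
\end{lemma}

\begin{proof}
By scaling we may take $M=1/(2\sqrt q)$. By mollifying $\psi$ and adding a
small constant, we may assume that it is smooth with bounded derivatives and
bounded away from zero. Put $\phi=\psi^q$, so that
$\|\nabla\phi\|_1\le q\psi^{q-1}$. Let $(U_i')$ be an independent copy of
$(U_i)$, let $\Delta_i=U_i'-U_i$, and take $Z$ independent of both families.
Then $\|\Delta_i\|_2\le q^{-1/2}$ and
$\sum_i\E\,\Delta_i\otimes\Delta_i=2\Sigma$.

\emph{Step 1: interpolation.} For $0<t<1$ set
\[
\alpha=\sqrt{1-t},\qquad K=\Id+t\Sigma,\qquad V=V_t=\alpha\xi+K^{1/2}Z .
\]
Gaussian integration by parts gives
\[
2\alpha^2\frac{d}{dt}\E\phi(V_t)=-\alpha\E\scal{\xi}{\nabla\phi(V)}
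+\alpha^2\E\Tr\big(\Sigma\nabla^2\phi(V)\big).
\]
Let $D(x)=\phi(V+x)-\phi(V)-\scal{\nabla\phi(V)}{x}$. Each $V+\alpha\Delta_i$
has the same law as $V$, and hence
$\sum_i\E D(\alpha\Delta_i)=\alpha\E\scal{\xi}{\nabla\phi(V)}$. Put
$P_u=\exp(-uK^{-1})$. Integrating along the path $u\mapsto P_ux$, which runs
from $x$ to $0$, we get
\begin{align*}
D(x)&=\int_0^\infty\scal{\nabla\phi(V+P_ux)-\nabla\phi(V)}{K^{-1}P_ux}\,du,\\
\tfrac12\scal{\nabla^2\phi(V)x}{x}
&=\int_0^\infty\scal{\nabla^2\phi(V)P_ux}{K^{-1}P_ux}\,du .
\end{align*}
For a fixed vector $v$, a change of variables and an integration by parts in
$Z$ give, respectively,
\[
\E_Z\nabla\phi(V+v)=\E_Z[\nabla\phi(V)\mathcal E(K^{-1/2}v)],\qquad
\E_Z\nabla^2\phi(V)v=\E_Z[\nabla\phi(V)\scal{K^{-1/2}v}{Z}].
\]
We use the first path formula with $x=\alpha\Delta_i$, and the second one with
an independent copy of $\alpha\Delta_i$. Writing
$\delta_i=\alpha K^{-1/2}P_u\Delta_i$, we obtain
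\begin{equation}\label{deriv}
\frac d{dt}\E\phi(V_t)=-\frac1{2\alpha}\int_0^\infty
\E\scal{\nabla\phi(V)}{K^{-1}P_u\Xi}\,du ,
\end{equation}
where
\[
\Xi=\sum_i\Big(\Delta_i(\mathcal E(\delta_i)-1)
-\E\big[\Delta_i\scal{\delta_i}{Z}\,\big|\,Z\big]\Big).
\]

\emph{Step 2: one coordinate of $K^{-1}P_u\Xi$.} Let
\[
m=\min\{n,1/t\}\ge1,\qquad b=b(u)=\max_{1\le x\le n+1}x^{-1}e^{-u/x}\le1 .
\]
The spectrum of $K$ lies in $[1,n+1]$, and $\Sigma\le mK$. A coordinate of
$K^{-1}P_u\Xi$ has the form $\scal f\Xi$, with $f=K^{-1}P_ue$ for a unit vector
$e$. Since $K$, $P_u$ and $\Sigma$ commute,
\begin{equation}\label{four}
\|f\|_2\le b,\quad\sum_i\E\scal f{\Delta_i}^2\le2mb,\quad
\|\delta_i\|_2^2\le\frac{\alpha^2b}q,\quad
\sum_i\E\,\delta_i\otimes\delta_i\le2\alpha^2m\,\Id .
\end{equation}
With $\chi_i=\scal f{\Delta_i}(\mathcal E(\delta_i)-1)$ and
$T_j=\sum_i\E[\scal f{\Delta_i}\delta_i^{\otimes j}]$, we can write
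\begin{equation}\label{split}
\scal f\Xi=\sum_i\big(\chi_i-\E[\chi_i\mid Z]\big)
+\sum_{j\ge2}\frac1{j!}\scal{T_j}{\mathsf H_j(Z)} .
\end{equation}

The $\chi_i$ are independent given $Z$. By symmetrization and Khintchine's
inequality, the first sum has $L^q$-norm at most
$2\sqrt q\,\|\sum_i\chi_i^2\|_{L^{q/2}}^{1/2}$. For fixed $\Delta_i$,
\eqref{hyper} and \eqref{four} give
$\|\mathcal E(\delta_i)-1\|_{L^q(Z)}\le C\alpha\sqrt b$. Minkowski's inequality
in $Z$ then yields
\[
\Big\|\sum_i\chi_i^2\Big\|_{L^{q/2}}\le
C\alpha^2b\,\Big\|\sum_i\scal f{\Delta_i}^2\Big\|_{L^{q/2}}
\le C\alpha^2b\,(mb+b^2).
\]
The last step is Bernstein's inequality for independent variables in
$[0,b^2/q]$ whose means add up to at most $2mb$. So the first sum in
\eqref{split} has $L^q$-norm at most $C\alpha\sqrt q\,mb$.

For real random variables $\eta_i$, the last bound in \eqref{four} and the
Cauchy--Schwarz inequality give the Bessel inequality
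$\|\sum_i\E\,\eta_i\delta_i\|_2^2\le2\alpha^2m\sum_i\E\eta_i^2$. We apply it to
each entry of $\scal f{\Delta_i}\delta_i^{\otimes(j-1)}$ and add the results:
\[
\|T_j\|_{\rm HS}^2\le4\alpha^2m^2b\,(\alpha^2b/q)^{j-1}.
\]
By \eqref{hyper}, the second sum in \eqref{split} has $L^q$-norm at most
$2\alpha\sqrt q\,mb\sum_{j\ge2}(j!)^{-1/2}$. Since $d^{1/q}\le e$, we conclude
that
\[
\big\|\,\|K^{-1}P_u\Xi\|_\infty\big\|_{L^q}\le C\alpha\sqrt q\,m\,b(u).
\]

\emph{Step 3: integration.} We have $b(u)\le\min\{1,1/u\}$, and
$b(u)=e^{-u/(n+1)}/(n+1)$ for $u\ge n+1$. Hence $\int_0^\infty b\le C\log n$.
H\"older's inequality in \eqref{deriv} gives
\[
\Big|\frac d{dt}\|\psi(V_t)\|_{L^q}\Big|\le C\sqrt q\,\min\{n,1/t\}\log n ,
\]
whose integral over $(0,1)$ is at most $C\sqrt q\log^2n$. At the endpoints,
$V_0=\xi+Z$ and $V_1$ has the law of $\xi^g+Z$, with independent summands.
Removing $Z$ costs at most $\|\,\|Z\|_\infty\|_{L^q}\le C\sqrt q$ at each end.
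As $\sqrt q=2Mq$, the proof is complete.
\end{proof}

\subsection{General noise}
We write $\dist_\infty$ for the distance in the $\ell_\infty$-norm.

\begin{lemma}\label{near}
There is a constant $C_1$, depending only on $\kappa$ and $L$, such that
\[
\Pb\big[\dist_\infty((A^*\bW^\flat)_I,\GG)\ge C_1\log^4n\big]\le n^{-4}.
\]
\end{lemma}

\begin{proof}
We may assume that $I$ is not empty. The vector $\xi=(A^*\bW^\flat)_I$ is the
sum of the independent centered vectors
$U_i=(\scal{W_i^\flat}{\varphi_\g(X_i)})_{\g\in I}$, and
$\|U_i\|_2\le8L\sqrt\kappa\log n$. We can take $\xi^g=(A^*G)_I$, where $G$ is
Gaussian with the covariance of $\bW^\flat$. Let $q=4\log n$,
$R=C_1\log^4n$ and $\psi=\min\{R,\dist_\infty(\cdot,\GG)\}$. By
Lemma~\ref{good}, $\|\psi(\xi^g)\|_{L^q}\le e^{-2}R$. If $C_1$ is large enough,
Lemma~\ref{compare} gives $\|\psi(\xi)\|_{L^q}\le e^{-1}R$. Markov's inequality
then shows that $\Pb[\psi(\xi)\ge R]\le e^{-q}$.
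\end{proof}

The next proposition turns closeness to $\GG$ into the two estimates needed in
Proposition~\ref{reduction}.

\begin{prop}\label{robust}
Assume \eqref{large}, $\|\bY\|\le n$, $\|\bW\|\le n$ and
\[
\dist_\infty((A^*\bW)_I,\GG)\le R\le\tau w_0/16 .
\]
Put $T=\sum_{\g\in J}t_\g$. Then, for every $k\ge1$,
\begin{align}
\|u_n\|_2^2&\le C\,\frac{(R+\log n)T}{\tau},\label{ubound}\\
\sum_{\g\le k}\wg|(\est)_\g|&\le
C\Big(1+\frac{RT}\tau+\frac{k\log n}\tau\Big),\label{head}
\end{align}
where $C$ depends only on $\eps$, $\sigma$, $w_0$ and $p(\beg)$.
\end{prop}

\begin{proof}
Since $\|r(y)\|\le\|y\|$ and $\tau w_0>1$, it follows from \eqref{active} that
$u_n$ and $\est$ are supported in $I$. Let $\xi=(A^*\bW)_I$, choose
$\xi'\in\GG$ with $\|\xi-\xi'\|_\infty\le R$, and let $u'$ minimize
$\LL_{\xi'}$. Then $Q(u')=0$, so $\|u'\|_1\le T$ and
$\|u'\|_2^2\le CT\log n/\tau$. For $\be\in\R^I$, the average of the inequality
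defining $\GG$ and of the strong convexity inequality is
\[
\LL_{\xi'}(\be)-\LL_{\xi'}(u')\ge\frac\tau8Q(\be)+\frac{\tau\eps}2\|\be-u'\|_2^2 .
\]
Replacing $\xi'$ by $\xi$ changes the left-hand side by at most
$R\|\be-u'\|_1\le R(2T+Q(\be)/w_0)$. Since $F_{\bW}(u')\ge H(\bW)$, we get
\begin{equation}\label{growth}
F_{\bW}(\be)-H(\bW)\ge\frac\tau{16}Q(\be)+\frac{\tau\eps}2\|\be-u'\|_2^2-2RT .
\end{equation}
The choice $\be=u_n$ gives $\|u_n-u'\|_2^2\le4RT/(\tau\eps)$, and
\eqref{ubound} follows.

Now let $v=\est-\beg$ and $h=v-u_n$. From
$F_{\bY}(\est)\le F_{\bY}(u_n+\beg)$ we obtain
\begin{align*}
\tau^{-1}\big(F_{\bW}(v)-H(\bW)\big)
&\le p(u_n+\beg)-p(u_n)+p(v)-p(v+\beg)\\
&\le2\|\beg\|_{1,w}-2\eps\scal h{\beg}\le4p(\beg),
\end{align*}
where the last step uses $\eps\|h\|_2^2\le2p(\beg)$ from Lemma~\ref{det}(iii).
Outside $I$ the vector $v$ equals $-\beg$, so
$\|A(v-v_I)\|\le\|\beg\|_1/n$. Also $\|\bW-Av\|=\|r(\bY)\|\le n$. Hence
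$F_{\bW}(v_I)\le F_{\bW}(v)+\|\beg\|_1+\frac12\|\beg\|_1^2$, and \eqref{growth}
gives $Q(v_I)\le C+32RT/\tau$. Finally,
\[
\sum_{\g\le k}\wg|(\est)_\g|\le Q(v_I)+\sum_{\g\le k}\wg t_\g+\|\beg\|_{1,w},
\]
which proves \eqref{head}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consistency and the choice of the parameter}\label{sec:cons}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Two obstructions to consistency}
We say that $(\la_n)$ \emph{fails} if there is a problem satisfying
Assumptions~\ref{a1}--\ref{a3}, with real outputs and $f^*=0$, for which $\est$
does not converge to $\beg=0$ even in probability. The problem must not depend
on $n$, and we build it from blocks.

A \emph{block} consists of a finite set of points with prescribed
probabilities, a centered real noise law at each point, and finitely many
indexed features supported on these points. We require that
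$\sum_\g\varphi_\g^2\le3$ and that $\E e^{c|W|}\le C$ at each point, with the
same constants for all blocks. If no other feature is nonzero on these points,
the functional $F_{\bW}$ splits. The law of the estimated coefficients of the
block then depends only on the block, on $n$ and on $\la_n$.

\begin{lemma}\label{glue}
Suppose that to each $n$ in an infinite set there corresponds a block whose
estimated coefficients, at sample size $n$, have norm at least $c$ with
probability at least $c$. If the total mass of these blocks tends to zero and
their smallest index tends to infinity, then $(\la_n)$ fails.
\end{lemma}

\begin{proof}
Select infinitely many blocks with disjoint index sets and total mass at most
one. Let $\X$ be their disjoint union, with the discrete metric, together with
one point that carries the remaining mass and standard Gaussian noise. Extend
the features by zero, let all other features be zero, and take $f^*=0$. Then
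$\Pb[\|\est\|_2\ge c]\ge c$ for infinitely many $n$.
\end{proof}

The first obstruction is the example of the Introduction.

\begin{prop}\label{diag}
Put $s_\g=\tau^2\wg^2+\tau+8$. Suppose that, along a subsequence, there are
finite sets $J_n$ such that
\[
\min J_n\to\infty,\qquad\sum_{\g\in J_n}s_\g=o(n),\qquad
\sum_{\g\in J_n}\frac1{s_\g}\ge c .
\]
Then $(\la_n)$ fails, and the noise can be taken standard Gaussian.
\end{prop}

\begin{proof}
For $\g\in J_n$ let $\varphi_\g$ be the indicator of a separate point of mass
$s_\g/n$. Let $N_\g$ be the number of inputs at this point and $S_\g$ the sum of
the corresponding outputs. Then
\[
|(\est)_\g|=\frac{(|S_\g|-\tau\wg)_+}{N_\g+2\tau\eps}.
\]
By Chebyshev's inequality, $|N_\g-s_\g|\le s_\g/2$ with probability at least
$1/2$. Let $E_\g$ be the event that this happens and that
$|S_\g|\ge3\sqrt{N_\g}$. Its probability is at least a numerical constant
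$c_1>0$. On $E_\g$ we have $|S_\g|\ge2\sqrt{s_\g}$, so
$(\est)_\g^2\ge(\frac32+2\eps)^{-2}/s_\g$. The average of the indicators
$1_{E_\g}$ with weights proportional to $1/s_\g$ lies in $[0,1]$ and has mean
at least $c_1$. It is therefore at least $c_1/2$ with probability at least
$c_1/2$, and Lemma~\ref{glue} applies.
\end{proof}

\begin{remark}\label{wlog}
Let $w_0>0$. If $\tau_nw_{\g_n}$ is bounded along a subsequence, for some
indices $\g_n\to\infty$, then $(\la_n)$ fails by Proposition~\ref{diag} with
$J_n=\{\g_n\}$. This includes the case $\liminf\tau_n=0$, since $\g_n$ may grow
as slowly as we wish.
\end{remark}

The second obstruction uses skewed noise.

\begin{prop}\label{skew}
Let $w_0>0$. Suppose that, along a subsequence, there are finite sets $J_n$
such that
\[
\min J_n\to\infty,\qquad\tau^2\sum_{\g\in J_n}\wg^2=o(n),\qquad
\frac1{\tau^2}\sum_{\g\in J_n}\frac{\log(e+\tau\wg)}{\wg}\to\infty .
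\]
Then $(\la_n)$ fails.
\end{prop}

\begin{proof}
All limits are taken along the subsequence. By Remark~\ref{wlog} we may assume
that $\tau\ge c$ and that $\min_{\g\in J_n}\tau\wg\to\infty$.

\emph{Step 1: the block.} Group the indices of $J_n$ according to the dyadic
interval containing $\tau\wg$, and form pairs within each group. At most one
index per group is left over. As $\tau\ge c$, these indices contribute $O(1)$
to the last expression in the statement, and we discard them. For a pair with
weights $w_+,w_-$ put
\[
\bar w=\max\{w_+,w_-\},\qquad\theta=\tau\bar w,\qquad M=\log\theta ,
\]
and let $\Omega$ be the sum of $M/\theta$ over all pairs. Then
$\Omega/\tau\to\infty$. We choose an index $\g_0<\min J_n$ which tends to
infinity so slowly that
\begin{equation}\label{slow}
\tau(w_{\g_0}+2\eps)=o(\Omega).
\end{equation}
Define $\alpha\in(0,1/4)$ by $4\alpha=\E\min\{(|g|-1)_+,1\}$, where $g$ is
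standard normal.

Each pair gets two points $x,x'$, of masses $\theta^2/n$ and $M\theta/n$. The
total mass is $o(1)$. The two features of the pair, and the feature $\g_0$
shared by all pairs, take the values
\[
\varphi_\pm(x)=\frac{w_\pm}{\bar w},\qquad
\varphi_\pm(x')=\pm\frac{w_\pm}{\bar w},\qquad
\varphi_{\g_0}(x)=0,\qquad\varphi_{\g_0}(x')=\frac\alpha\theta .
\]
The features $\varphi_\pm$ vanish at all other points. The noise at $x$ is
standard normal. The noise at $x'$ equals $1/\theta-M/\alpha$ with probability
$\alpha/(M\theta)$, in which case we speak of a jump, and it equals $1/\theta$
otherwise. It is centered, and for large $n$
\[
\E e^{\alpha|W|}\le e^{\alpha/\theta}\Big(1+\frac{\alpha e^M}{M\theta}\Big)\le2e .
\]

\emph{Step 2: one pair.} We fix $\be_{\g_0}=-1$ and minimize over the other
coefficients. This adds $\alpha/\theta$ to the outputs at $x'$, and the pairs
decouple. Let $\nu\theta^2$ and $\nu'M\theta$ be the numbers of inputs at $x$
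and $x'$, and let $N$ be the number of jumps at $x'$. The sums of the shifted
outputs at $x$ and $x'$ are
\[
\theta\sqrt\nu\,g\qquad\text{and}\qquad M\zeta,\quad
\zeta=(1+\alpha)\nu'-N/\alpha ,
\]
where $g$ is standard normal and independent of $(\nu,\nu',N)$. The counts are
binomial. Hence $\E N=\E\zeta=\alpha$, the variables $\nu'$ and $\zeta$ have
bounded moments of every order, and $\nu,\nu'\to1$ in $L^2$. Here and below all
estimates are uniform over the pairs.

Write the values fitted by the pair at $x$ and $x'$ as $U/\theta$ and
$D/\theta$. The weighted $\ell_1$-term of the pair is then
$\max\{|U|,|D|\}$. So $(U,D)$ minimizes
\begin{equation}\label{pair}
\frac\nu2U^2-\sqrt\nu\,gU+\max\{|U|,|D|\}
+\frac M\theta\Big(\frac{\nu'}2D^2-\zeta D\Big)+\mathcal R(U,D).
\end{equation}
Here $\mathcal R$ is the quadratic penalty. Since $\bar w\le2w_\pm$, it
satisfies $0\le\mathcal R(U,D)\le2\eps(U^2+D^2)/(w_0\theta)$. The minimum of
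\eqref{pair} is not positive, so completing the squares gives
\begin{equation}\label{dom}
\nu'\max\{|U|,|D|\}\le\frac{\nu'g^2}2+\frac{M\zeta^2}{2\theta}.
\end{equation}
In particular $\nu'D$ is bounded in $L^2$, and $U,D$ are bounded in
probability. Since $\Pb[N>0]\le\alpha$, \eqref{dom} also gives
\begin{equation}\label{jump}
\E[\nu'|D|1_{\{N>0\}}]\le\alpha/2+o(1).
\end{equation}

Let $U^\circ=\operatorname{sgn}(g)(|g|-1)_+$, the minimizer of the strongly
convex function $\Lambda(u)=\frac12u^2-gu+|u|$. Comparing $(U,D)$ with
$(U^\circ,0)$ in \eqref{pair}, we get
$\Lambda(U)\le\Lambda(U^\circ)+o_P(1)$, so $U=U^\circ+o_P(1)$. On the event
$N=0$ we next compare $(U,D)$ with $(U,D^\circ)$, where
$D^\circ=\min\{|U|,1+\alpha\}$. This replacement does not increase the maximum
in \eqref{pair}. After division by $M/\theta$ we obtain
\[
\nu'(D-1-\alpha)^2\le\nu'(D^\circ-1-\alpha)^2+O_P(1/M).
\]
Therefore $D\ge D^\circ-o_P(1)\ge\min\{(|g|-1)_+,1\}-o_P(1)$ on this event. By
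uniform integrability and the independence of $g$ and $N$,
\[
\E[\nu'D1_{\{N=0\}}]\ge4\alpha(1-\alpha)-o(1).
\]
Together with \eqref{jump}, this shows that $\E[\nu'D]\ge2\alpha$ for large
$n$. Thus
\begin{equation}\label{bias}
\E[\nu'D-\zeta]\ge\alpha,\qquad\|\nu'D-\zeta\|_{L^2}\le C .
\end{equation}

\emph{Step 3: the shared feature.} The residuals at $x'$ add up to
$M(\zeta-\nu'D)$. Consider the minimum of $F_{\bW}$ over the paired
coefficients, which is a convex function of $\be_{\g_0}$. By
Lemma~\ref{det}(ii), its derivative at $-1$ equals $S-\tau(w_{\g_0}+2\eps)$,
where
\[
S=\alpha\sum_{\rm pairs}\frac M\theta(\nu'D-\zeta).
\]
By \eqref{bias} and Minkowski's inequality, $\E S\ge\alpha^2\Omega$ and
$\|S\|_{L^2}\le C\Omega$. The Cauchy--Schwarz inequality then gives
$\Pb[S\ge\alpha^2\Omega/2]\ge\alpha^4/(4C^2)$. On this event the derivative is
positive for large $n$, by \eqref{slow}, and so $(\est)_{\g_0}<-1$. We conclude
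by Lemma~\ref{glue}.
\end{proof}

\subsection{Consistency thresholds}
Throughout this subsection $(\la_n)$ is a positive sequence tending to zero. We
can now prove the main theorem. Recall that $\rho_n$ is defined in \eqref{rho};
it satisfies $0<\rho_1\le\rho_n\le(n/w_0^3)^{1/4}$.

\begin{theo}\label{main}
Let $w_0>0$. Under Assumptions~\ref{a1}--\ref{a3},
$\|\est-\beg\|_2\to0$ with probability one if
\[
\frac{n\la_n}{\rho_n\log^4n}\to\infty\qquad\text{or}\qquad
\frac{n^{3/4}\la_n}{(\log n)^{3/2}}\to\infty .
\]
Conversely, if $\liminf n\la_n/\rho_n=0$, then $(\la_n)$ fails.
\end{theo}

\begin{proof}
Both sufficient conditions imply that $\tau/\log^4n\to\infty$. By
Lemma~\ref{near}, the Borel--Cantelli lemma, Lemma~\ref{lln}(iii) and
\eqref{trace}, the hypotheses of Proposition~\ref{robust} hold almost surely
for all large $n$, with $R=C_1\log^4n+1$. Moreover,
\begin{equation}\label{final}
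\frac{(R+\log n)T}\tau\le\frac{C\log^5n}{\tau^2}\sum_{\g\in J}\frac1\wg .
\end{equation}
Assume the first condition. If $J$ is not empty and $n$ is large, then
\eqref{sizeJ} gives $n/\sum_J\wg^2\ge\tau^2/(C\log n)>\rho_n^2$. The definition
of $\rho_n$ forces $\sum_J1/\wg\le\rho_n^2$, so \eqref{final} tends to zero.
Under the second condition we use $1/\wg\le\wg^2/w_0^3$ and \eqref{sizeJ} to
bound \eqref{final} by $Cn\log^6n/\tau^4$, which again tends to zero.

In both cases \eqref{ubound} gives $\|u_n\|_2\to0$. By \eqref{head}, every weak
cluster point $b$ of $(\est)$ satisfies $\sum_{\g\le k}\wg|b_\g|\le C$ for all
$k$, so it has finite penalty. Proposition~\ref{reduction} yields the
convergence.

For the converse, let $\tau/\rho_n\to0$ along a subsequence. By
Remark~\ref{wlog} we may assume that $\tau\ge c$, and then $\rho_n\to\infty$.
Choose a finite set on which $\sum1/\wg\ge\rho_n^2/2$ and
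$\sum\wg^2\le2n/\rho_n^2$. Remove from it the indices $\g\le w_0\rho_n^2/4$,
which lowers the first sum by at most $\rho_n^2/4$. The resulting sets satisfy
the hypotheses of Proposition~\ref{skew}.
\end{proof}

For power weights the converse can be strengthened. This shows that the
logarithms in the sufficient conditions cannot be removed altogether.

\begin{corollary}\label{power}
Let $\wg\asymp\g^a$ with $0\le a<1$, and put $r_*=(3+3a)/(4+2a)$. The sequence
$(\la_n)$ is admissible if $n^{r_*}\la_n/\log^4n\to\infty$, and it fails if
\[
\liminf_{n\to\infty}\frac{n^{r_*}\la_n}{(\log n)^{(1+2a)/(4+2a)}}=0 .
\]
In particular, $\la_n=n^{-r}$ is admissible if and only if $0<r<r_*$.
\end{corollary}

\begin{proof}
Among sets of $k$ indices, the largest value of $\sum1/\wg$ is of order
$k^{1-a}$ and the smallest value of $\sum\wg^2$ is of order $k^{1+2a}$. Both
orders are attained by $\{1,\dots,k\}$. Hence
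$\rho_n\asymp n^{(1-a)/(4+2a)}=n^{1-r_*}$, and the first claim follows from
Theorem~\ref{main}.

For the second claim let $k=\lfloor(n/\log n)^{1/(2+a)}\rfloor$ and
$J_n=\{k+1,\dots,2k\}$. The hypothesis says that $\tau^2=o(k^{1-a}\log n)$
along a subsequence. Then $\tau^2\sum_{J_n}\wg^2=o(k^{2+a}\log n)=o(n)$. It
remains to check that $\tau^{-2}k^{1-a}\log(e+\tau w_0)\to\infty$. If
$\tau\ge k^{(1-a)/4}$, the logarithm is at least $c\log n$ and the hypothesis
applies. Otherwise the expression is at least $k^{(1-a)/2}$. We conclude by
Proposition~\ref{skew}.
\end{proof}

For Gaussian noise we find the threshold exactly. The case $a=0$ of the next
theorem is the usual elastic net.

\begin{theo}\label{gauss}
Let $\wg\asymp\g^a$ with $0\le a<1/2$. Then $(\la_n)$ is admissible for
Gaussian noise if and only if
\[
\liminf_{n\to\infty}n^{(3+2a)/4}\la_n>0 .
\]
If this condition does not hold, $(\la_n)$ fails with standard Gaussian noise.
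\end{theo}

\begin{proof}
Assume that $\tau\ge cn^{(1-2a)/4}$ and that the noise is conditionally
Gaussian. Fix $\eta>0$ and let $k=\lceil\eta\sqrt n\rceil$. We apply
Proposition~\ref{coord} with $G=\bW$, using $e^{-x}\le1$ for $\g\le k$ and
$e^{-x}\le1/x$ for $\g>k$. For large $n$ this gives
\begin{align*}
\E\big[\|u_n\|_2^2\mid X_1,\dots,X_n\big]
&\le\frac{Ck^{1-2a}}{\tau^2}+\frac C{\tau^4k^{4a}}\sum_{\g>k}\|a_\g\|^2\\
&\le C\eta^{1-2a}+\frac{C\eta^{-4a}}n\sum_{\g>k}\|a_\g\|^2 ,
\end{align*}
with $C$ independent of $\eta$. The last term tends to zero almost surely by
Lemma~\ref{lln}(ii). Since $\eta$ is arbitrary, so does the conditional
expectation. By Lemma~\ref{det}(i) and \eqref{conc}, $\|u_n\|_2$ exceeds its
conditional mean by $x$ with probability at most
$\exp(-4\tau\eps x^2/\sigma^2)$. This is summable in $n$ for each $x>0$, so
$\|u_n\|_2\to0$ almost surely.

By Lemmas~\ref{good} and \ref{lln}(iii) and the Borel--Cantelli lemma,
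Proposition~\ref{robust} applies almost surely for all large $n$, with $R=0$.
Then \eqref{head} gives condition (b) of Proposition~\ref{reduction}, and
\eqref{cons} follows.

Conversely, let $\tau=o(n^{(1-2a)/4})$ along a subsequence. Take
$k=\lfloor\sqrt n\rfloor$ and $J_n=\{k+1,\dots,2k\}$. For $\g\in J_n$ we have
$s_\g\le C(1+\tau^2)k^{2a}=o(k)$, so Proposition~\ref{diag} applies.
\end{proof}

It remains to treat weights that are not bounded away from zero. We use the
following consequence of Talagrand's convex distance inequality
\cite{talagrand,ledoux}. If a random vector in $\Y^n$ has independent
coordinates of norm at most $M$, then a convex $1$-Lipschitz function of it
exceeds its median by $x$ with probability at most $2\exp(-x^2/(16M^2))$.

\begin{theo}\label{half}
For arbitrary weights, $(\la_n)$ is admissible if $\liminf\sqrt n\la_n>0$. If
$w_0=0$ and this condition does not hold, then $(\la_n)$ fails with standard
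Gaussian noise.
\end{theo}

\begin{proof}
Assume that $\tau\ge c\sqrt n$ and let
$S=(A^*A+\frac12\tau\eps\,\Id)^{-1/2}A^*$. Then $\|S\|\le1$. Computing the
trace of $SS^*$ in the canonical basis, and using Lemma~\ref{lln}(ii), we get
\[
\|S\|_{\rm HS}^2\le\sum_\g\min\Big\{1,\frac{2\|a_\g\|^2}{\tau\eps}\Big\}
\le n^{1/4}+\frac2{\tau\eps}\sum_{\g>n^{1/4}}\|a_\g\|^2=o(\tau)
\]
almost surely. Given the inputs, $\|S\bW^\flat\|_2$ has median at most
$\sqrt2\,\sigma\|S\|_{\rm HS}$. By Talagrand's inequality it exceeds this value
by $C\log^{3/2}n$ with probability at most $2n^{-2}$. The Borel--Cantelli lemma
and Lemma~\ref{lln}(iii) give $\|S\bW\|_2^2=o(\tau)$ almost surely.

Let $p(b)<\infty$, $\be=B(\bW+Ab)$ and $d=\be-b$. Comparing $\be$ with $b$, we
obtain
\[
\tau p(\be)-\tau p(b)\le\scal{\bW}{Ad}-\tfrac12\|Ad\|^2
\le\tfrac12\|S\bW\|_2^2+\tfrac14\tau\eps\|d\|_2^2 .
\]
Since $\eps\|d\|_2^2\le2p(\be)+2p(b)$, it follows that
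$p(\be)\le3p(b)+\|S\bW\|_2^2/\tau$. The choice $b=0$ gives condition (a) of
Proposition~\ref{reduction}. The choice $b=\beg$ gives condition (b), because
$p$ is weakly lower semicontinuous.

Finally, let $w_0=0$ and $\tau=o(\sqrt n)$ along a subsequence. Let $J_n$
consist of $\lceil\tau\rceil+9$ indices $\g>n$ with $\tau\wg\le1$. Then
$s_\g\le\tau+9$ on $J_n$. Hence $\sum_{J_n}s_\g\le(\tau+10)^2=o(n)$ and
$\sum_{J_n}1/s_\g\ge1$, and Proposition~\ref{diag} applies.
\end{proof}

\begin{remark}
Since $\sup_x|f_\be(x)|\le\sqrt\kappa\,\|\be\|_2$, each sufficient condition
above also gives almost sure uniform convergence of $f_{\est}$ to $f_{\beg}$,
and hence consistency for prediction.
\end{remark}

\begin{remark}
Theorems~\ref{gauss} and \ref{half} are exact, whereas Theorem~\ref{main}
leaves a logarithmic gap. For unit weights and the full noise class of
Assumption~\ref{a2}, the sequence $\la_n=n^{-3/4}(\log n)^s$ is admissible for
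$s>3/2$ and fails for $s<1/4$. We have not determined the critical value of
$s$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{abhr} Abhishake, T.~A. Bubba, T. Helin and L. Ratti, Statistical
inverse learning and $\ell^1$-regularization, arXiv:2607.07468, 2026.

\bibitem{bt} P.~C. Bellec and A.~B. Tsybakov, Bounds on the prediction error of
penalized least squares estimators with convex penalty, in \emph{Modern
Problems of Stochastic Analysis and Statistics}, Springer, 2017.

\bibitem{bonis} T. Bonis, Stein's method for normal approximation in
Wasserstein distances with application to the multivariate central limit
theorem, \emph{Probab. Theory Related Fields} 178 (2020), 827--860.

\bibitem{bl} H. Brezis and E. Lieb, A relation between pointwise convergence of
functions and convergence of functionals, \emph{Proc. Amer. Math. Soc.} 88
(1983), 486--490.

\bibitem{csv} P.~L. Combettes, S. Salzo and S. Villa, Consistent learning by
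composite proximal thresholding, \emph{Math. Program.} 167 (2018), 99--127.
Numbering as in arXiv:1504.04636.

\bibitem{dhl} A.~S. Dalalyan, M. Hebiri and J. Lederer, On the prediction
performance of the Lasso, \emph{Bernoulli} 23 (2017), 552--581.

\bibitem{ddr} C. De Mol, E. De Vito and L. Rosasco, Elastic-net regularization
in learning theory, \emph{J. Complexity} 25 (2009), 201--230. Numbering as in
arXiv:0807.3423.

\bibitem{fsww} X. Fang, Z.-Y. Su, J. Wang and X. Wang, Sharp fourth-moment
Wasserstein CLT bounds, arXiv:2610.35354, 2026.

\bibitem{gl} S. van de Geer and J. Lederer, The Lasso, correlated design, and
improved oracle inequalities, arXiv:1107.0189, 2011.

\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge
University Press, 1997.

\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon},
American Mathematical Society, 2001.

\bibitem{pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de
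B.~Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, \'Ecole
Polytechnique, Exp.~5.

\bibitem{ruan} Y. Ruan, Simultaneous coordinate-wise Wasserstein central limit
theorem in high dimensions, arXiv:2611.33258, 2026.

\bibitem{talagrand} M. Talagrand, Concentration of measure and isoperimetric
inequalities in product spaces, \emph{Publ. Math. IH\'ES} 81 (1995), 73--205.

\bibitem{zhai} A. Zhai, A high-dimensional CLT in $\mathcal W_2$ distance with
near optimal convergence rate, \emph{Probab. Theory Related Fields} 170 (2018),
821--845.

\bibitem{zh} H. Zou and T. Hastie, Regularization and variable selection via
the elastic net, \emph{J. R. Stat. Soc. Ser. B} 67 (2005), 301--320.

\end{thebibliography}

\end{document}
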